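# Randomized Mixture Models in High Dimensions: Sharp Thresholds for Density Approximation and Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized mixture model (MM) samples $n$ component densities at random and fits only their weights to $N$ observations. We determine how $n$ and $N$ must grow with the dimension $d$. For product targets and coordinatewise sampling, under boundedness, moment and non-degeneracy conditions, we find the exact exponential rate of $n$ that is needed for approximation. We also find the exact rate of $N$ at which maximum likelihood stops memorizing the sample and attains the approximation error. We then consider normal location mixtures with identity covariance and any mixing distribution that has an information rate $I$. If $d^{-1}\log N\to s$, then the fully optimized nonparametric maximum likelihood estimator is consistent in total variation when $s>I+1/2$, and is asymptotically singular to the target when $s<I+1/2$. A randomized MM with centers sampled from the data is already consistent when $s>I+0.413$. With perturbed centers and a clipped likelihood, the expectation-maximization algorithm is consistent for any given $s>I$, and no estimator does better in the worst case. The proofs rest on finite-sample bounds that hold for general families of components.

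## 1 Introduction

Randomized neural networks replace the training of hidden parameters by random sampling. Starting from the random vector functional-link networks of [13], Nguyen, Wang and McLachlan [18] carried this idea over to mixture models (MMs). They estimate a probability density function (PDF) on $\mathbb{R}^d$ by

$$\sum_{i=1}^n\alpha_i\prod_{j=1}^d W_{ij}\,\phi(W_{ij}x_j-W_{ij}Y_{ij}),\tag{1}$$

where the centers $Y_i$ and inverse scales $W_i$ are random. The centers come either from a fixed distribution or from the data. Only the weights are fitted, by the expectation-maximization (EM) algorithm, so the maximum likelihood estimator (MLE) solves a convex problem.

The consistency result of [18] keeps $n$ fixed. The simulations there suggest that data-sampled centers help, and that overfitting appears when $n$ is large relative to the sample size $N$. This raises three questions. How many random components are needed? When does the MLE overfit? Is anything lost by not optimizing the components? We answer them as $d\to\infty$, where the alternatives differ by exponential factors.

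Existing bounds do not locate these thresholds. The analyses of mixture MLEs in [7] and [19] assume that the densities are bounded above and below, and the resulting constants are exponentially large for (1). The worst-case bounds of [4] need no such assumption, but require $N\gg n$. The fully optimized counterpart of (1) is the nonparametric MLE (NPMLE) of [14] and [17]. For normal location mixtures with compactly supported mixing distribution, its squared Hellinger risk is $O((\log N)^{d+1}/N)$ for fixed $d$ [20]; see also [12], [21] and [25]. A bound of this form is uninformative when $\log N=O(d)$.

The closest work in our regime is [2], which finds phase transitions for the ordinary kernel density estimator, whose weights are not fitted. Our approximation arguments build on the soft covering lemma of information theory ([6], [11], [26]) and on the analysis of importance sampling in [3].

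We use the following notation. Let $[n]=\{1,\dots,n\}$ and $\mathrm{TV}(f,g)=\frac12\int|f-g|$, and write $\mathrm{KL}$ for the Kullback-Leibler divergence. For a family $\mathcal K=\{k_\theta\}$ of components, $\mathcal M(\mathcal K)$ is the set of mixtures $f_G=\int k_\theta\,dG(\theta)$, where $G$ is a probability measure. The law of $(X,\theta)$, when $\theta\sim G$ and $X\sim k_\theta$, is $G\otimes k$. If $Z_n=(\theta_1,\dots,\theta_n)$ is an independent and identically distributed (IID) sample from a law $\Pi$, then $\mathcal M(Z_n)$ is the convex hull of $k_{\theta_1},\dots,k_{\theta_n}$. The PDF of $\mathcal N(0,t\mathbf I_d)$ is $\varphi_t$, and $\varphi=\varphi_1$. An event holds with high probability (WHP) if its probability tends to one. All optimizers are chosen measurably.

Section 2 states the two main theorems. Sections 3 and 4 develop the general approximation and estimation bounds and prove the first theorem. Section 5 proves the second, and Section 6 concludes.

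## 2 Main Results

In all asymptotic statements,

$$d\to\infty,\qquad d^{-1}\log n\to r\in(0,\infty),\qquad d^{-1}\log N\to s\in(0,\infty),$$

and $X_1,\dots,X_N$ are IID with PDF $f$.

### 2.1 Product Models

Let $f(x)=\prod_jf_1(x_j)$, $k_\theta(x)=\prod_j\kappa(x_j;\theta_j)$ and $\Pi=\Pi_1^{\otimes d}$, where $f_1$ and $\kappa(\cdot\,;\vartheta)$ are fixed univariate PDFs and $\vartheta$ is a Euclidean parameter. Model (1) corresponds to $\vartheta=(y,w)$ and $\kappa(x;\vartheta)=w\phi(wx-wy)$. We make three assumptions.

- **(A1)** $0<\kappa\le\bar\kappa$ for a constant $\bar\kappa$.
- **(A2)** $\int f_1\log^2f_1<\infty$, and $\int e^{c\beta}d\Pi_1<\infty$ for some $c>0$, where $\beta(\vartheta)^2=\int f_1(x)\log^2\kappa(x;\vartheta)\,dx$.
- **(A3)** For each $x$, the law of $\kappa(x;\vartheta)$ under $\Pi_1$ has no atoms.

These hold for the design of [18] when $\phi$ is normal, $W$ is uniform on $(0,\omega]$, $Y$ has a compactly supported PDF, and $f_1$ is bounded with a finite fourth moment.

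Let $\mu(dx,d\vartheta)=f_1(x)\,dx\,\Pi_1(d\vartheta)$. For a law $P$ of $(x,\vartheta)$ with marginals $P_x$ and $P_\vartheta$, put $H(P)=\mathrm{KL}(P,P_\vartheta\otimes\kappa)$. Define

$$A(r)=\inf\{H(P):P_x=f_1,\ \mathrm{KL}(P,\mu)\le r\},$$

$$r^*=\inf\Big\{\mathrm{KL}(G\otimes\kappa,\mu):\int\kappa(\cdot\,;\vartheta)\,dG(\vartheta)=f_1\Big\},$$

with $\inf\emptyset=\infty$. The objective that defines $r^*$ is the mutual information of $G\otimes\kappa$ plus $\mathrm{KL}(G,\Pi_1)$. The latter term is the price of sampling from $\Pi_1$ instead of $G$.

For $\lambda>0$, let $P_\lambda$ have the $\mu$-density

$$p_\lambda(x,\vartheta)=\kappa(x;\vartheta)^\lambda/z_\lambda(x),\qquad z_\lambda(x)=\int\kappa(x;\vartheta)^\lambda\,d\Pi_1(\vartheta).$$

Lemma 5 shows that $\mathrm{KL}(P_\lambda,\mu)=r$ for a unique $\lambda$. For this $\lambda$, define

$$L(r)=\int\log\frac{\kappa}{f_1}\,dP_\lambda,\qquad f^{(r)}=\int\kappa(\cdot\,;\vartheta)\,dP_\lambda(x,\vartheta),\qquad s^*(r)=A(r)+L(r).$$

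**Theorem 1.** *Assume (A1)–(A3). Let $Z_n$ be independent of the data, and let $\hat f$ be the MLE over $\mathcal M(Z_n)$. The following limits hold in probability.*

*(a) We have $d^{-1}\min_{g\in\mathcal M(Z_n)}\mathrm{KL}(f,g)\to A(r)$. Further, $\min_{g\in\mathcal M(Z_n)}\mathrm{TV}(f,g)$ tends to $0$ if $r>r^*$, and to $1$ if $r<r^*$.*

*(b) The training loss satisfies*

$$\frac1{dN}\sum_{l=1}^N\log\frac{f(X_l)}{\hat f(X_l)}\to A(r)-\big(s^*(r)-s\big)_+.$$

*(c) If $s>s^*(r)$, then $d^{-1}\mathrm{KL}(f,\hat f)\to A(r)$. If also $r>r^*$, then $\mathrm{TV}(f,\hat f)\to0$.*

*(d) If $s<s^*(r)$ and $B\subset\mathbb R$ is a Borel set, then the fraction of coordinates of a draw from $\hat f$ that lie in $B$ tends to $\int_Bf^{(r)}$. Hence $\mathrm{TV}(f,\hat f)\to1$, unless $f^{(r)}=f_1$ almost everywhere.*

Above the curve $s=s^*(r)$, the training and test losses per coordinate both tend to the approximation error. Below it, they differ by at least $s^*(r)-s$.

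For an example, let $f_1$ and $\Pi_1$ be standard normal, and let $\kappa(\cdot\,;\vartheta)$ be normal with mean $\vartheta$ and variance $t<1$. The only $G$ that represents $f_1$ is $\mathcal N(0,1-t)$, so

$$r^*=c(t):=-\tfrac12\{\log[t(1-t)]+t\}.\tag{2}$$

With $v=t/(t+\lambda)$, direct computation gives

$$r=\tfrac12(v^2-v-\log v),\qquad L(r)=\tfrac12\Big(1-\log t-\frac{v+v^2}{t}\Big),\qquad f^{(r)}=\mathcal N(0,1+t-v+v^2).$$

The function $c$ is minimized at $t_0=(\sqrt5-1)/2$, where $c(t_0)=0.4128\ldots$. For $t=t_0$, the exception in Part (d) never occurs, and $s^*(r)\approx0.360$ when $r$ is just above $r^*$. The MLE can therefore be consistent with exponentially more components than observations.

### 2.2 Normal Mixtures

We now drop the product structure. Let $f=G\star\varphi$, where $G=G_d$ is any probability measure on $\mathbb R^d$ and $\star$ denotes convolution. Put

$$\iota(x)=-\log f(x)-\tfrac d2\log(2\pi e).$$

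For $X\sim f$ and $I\in[0,\infty)$, say that $G$ has *information rate at most $I$* if $\iota(X)\le(I+\epsilon)d$ WHP for every $\epsilon>0$. Say that it has *information rate $I$* if $\iota(X)/d\to I$ in probability.

A $d$-fold product of a law with finite variance has rate equal to the mutual information per coordinate. For other examples, note that $f(X)\ge e^{-\epsilon d}q(X)$ WHP for every PDF $q$. Taking $q$ to be an equally weighted mixture shows that any $G$ supported on at most $e^{Id}$ points has rate at most $I$. Taking $q=\varphi_{1+\tau^2}$ shows that any $G$ on the ball $\mathbb B_\tau=\{\|\theta\|\le\tau\sqrt d\}$ has rate at most $I_\tau=\frac12\log(1+\tau^2)$.

We compare three estimators, where $t\in(0,1)$ is fixed.

- The *NPMLE* maximizes the likelihood over all mixtures $G'\star\varphi$.
- The *bootstrap MM* draws $n=\lfloor Ne^{-\sqrt d}\rfloor$ centers $Y_i$ from the empirical distribution of the data, as in [18]. It is the MLE over mixtures of the $\varphi_t(\cdot-Y_i)$.
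- The *clipped MM* draws $n$ centers from the empirical distribution convolved with $\varphi$. It runs $d^2$ EM steps from equal weights, using the components $\min\{\varphi_t(\cdot-Y_i),b\}$, where $b=(2\pi et)^{-d/2}e^{d^{2/3}}$. It returns the mixture of the $\varphi_t(\cdot-Y_i)$ with the resulting weights.

**Theorem 2.** *In Parts (a)–(c), let $f=G\star\varphi$, where $G$ has information rate at most $I$.*

*(a) The NPMLE satisfies $\mathbb E\,\mathrm{TV}(f,\hat f)\to0$ if $s>I+\frac12$. If $G$ has information rate $I$ and $s<I+\frac12$, then $\mathbb E\,\mathrm{TV}(f,\hat f)\to1$.*

*(b) The bootstrap MM satisfies $\mathbb E\,\mathrm{TV}(f,\hat f)\to0$ if $s>I+c(t)$. If $G$ is a point mass, so that its rate is $0$, and $s<c(t)$, then $\mathbb E\,\mathrm{TV}(f,\hat f)\to1$.*

*(c) The clipped MM satisfies $\mathbb E\,\mathrm{TV}(f,\hat f)\to0$ if $s>I+\frac12\log(1/t)$ and $r>s+c(t)+\frac12$.*

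*(d) If $s<I\le I_\tau$, then every PDF-valued estimator satisfies $\sup_G\mathbb E\,\mathrm{TV}(G\star\varphi,\hat f)\to1$, where $G$ ranges over the laws supported on at most $e^{Id}$ points of $\mathbb B_\tau$.*

For every mixing distribution of rate $I$, and for $I+0.413<s<I+0.5$, the fully optimized estimator thus fails, while the bootstrap MM with $t=t_0$ succeeds.

**Corollary 1.** *Consider consistency in $\mathbb E\,\mathrm{TV}$, uniformly over all $G$ supported on $\mathbb B_\tau$, where $\tau>0$. The critical value of $s$ is $I_\tau+\frac12$ for the NPMLE and $I_\tau$ for the best estimator. Every $s>I_\tau$ suffices for a clipped MM with suitable $t$ and $r$.*

The exponent $I$ can also be reached by combining soft covering with the exhaustive search of [1], at a cost that is exponential in the number of components. The clipped MM needs a number of operations that is polynomial in $N$.

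## 3 Density Approximation

In the next theorem, $f$, $\Pi$ and the PDFs $k_\theta$ are arbitrary. Let $e_n=\mathbb E\min_{g\in\mathcal M(Z_n)}\mathrm{TV}(f,g)$. For a law $G$ with density $a=dG/d\Pi$, and for $T>0$, define

$$p(G,T)=(G\otimes k)\{a(\theta)k_\theta(x)>Tf(x)\},\qquad\gamma(T)=\inf_G\{\mathrm{TV}(f,f_G)+p(G,T)\}.$$

**Theorem 3.** *(a) The mixture $g$ with weights $\alpha_i\propto a(\theta_i)$ satisfies*

$$\mathbb E\,\mathrm{TV}(f,g)\le\mathrm{TV}(f,f_G)+2p(G,T)+\sqrt{T/n}.$$

*(b) For all $n$ and $T$, we have $\gamma(2n)/3\le e_n\le2\gamma(T)+\sqrt{T/n}$.*

Part (a) is the usual truncation argument (cf. [3] and [6]). Part (b) is its converse. If optimized weights give error $\epsilon$ with $n$ components, then Monte Carlo weights of the kind used in [13] and [18] give error $O(\epsilon)$ with $n/\epsilon^2$ components.

*Proof.* Write $S=n^{-1}\sum_ia(\theta_i)k_{\theta_i}=S_1+S_2$, where $S_2(x)$ collects the terms with $a(\theta_i)k_{\theta_i}(x)>Tf(x)$. Then $\mathbb ES=f_G$, $\mathbb E\int|S_2-\mathbb ES_2|\le2p(G,T)$, and $\operatorname{Var}S_1(x)\le Tf(x)f_G(x)/n$. By the Cauchy-Schwarz inequality,

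$$\mathbb E\int|S-f_G|\le2p(G,T)+\sqrt{T/n}.$$

Normalizing $S$ at most doubles its $\mathcal L_1$ distance to $f_G$, and any weights will do if $S=0$. This proves Part (a) and the upper bound in Part (b).

For the lower bound, let $g=\sum_i\alpha_ik_{\theta_i}$ be the best approximation. The law $G=\mathbb E\sum_i\alpha_i\delta_{\theta_i}$ has density $a(\theta)=\sum_i\mathbb E[\alpha_i\mid\theta_i=\theta]$, and $\mathrm{TV}(f,f_G)\le e_n$ by convexity. Define

$$u(x,\theta)=k_\theta(x)\sum_{i=1}^n\mathbb E\big[\alpha_i\min\{1,f(x)/g(x)\}\ \big|\ \theta_i=\theta\big].$$

We have $\alpha_ik_{\theta_i}\le g$ and $\int u\,d\Pi=\mathbb E\min(f,g)$. Therefore

$$u\le ak,\qquad u\le nf,\qquad\int u\,d\Pi\le f,\qquad\iint u\,dx\,d\Pi=1-e_n.\tag{3}$$

On $\{ak>2nf\}$ we have $ak\le2(ak-u)$. Hence $p(G,2n)\le2e_n$. □

We return to the product model. For a law $P$ of $(x_j,\theta_j)_{j\in[d]}$, let $\bar P$ be the average of the laws $P_j$ of the $d$ pairs.

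**Lemma 1.** *We have $d\,\mathrm{KL}(\bar P,\mu)\le\mathrm{KL}(P,\mu^{\otimes d})$ and $d\,\mathrm{KL}(\bar P_x,f_1)\le\mathrm{KL}(P_x,f)$. Further, $d\,H(\bar P)\le\mathrm{KL}(P,G\otimes k)$ for every $G$.*

*Proof.* Divergence from a product measure is superadditive, and divergence is jointly convex. This gives the first two claims. The same facts, applied conditionally on $\theta$, give

$$\mathrm{KL}(P,G\otimes k)\ge\mathbb E\,\mathrm{KL}(P_{x|\theta},k_\theta)\ge\sum_j\mathbb E\,\mathrm{KL}\big(P_{x_j|\theta},\kappa(\cdot\,;\theta_j)\big)\ge\sum_jH(P_j)\ge d\,H(\bar P).\qquad\square$$

We can now prove the TV statements of Theorem 1(a). If $r>r^*$, choose $G_1$ that represents $f_1$, and $r'$ with $\mathrm{KL}(G_1\otimes\kappa,\mu)<r'<r$. The law of large numbers gives $p(G_1^{\otimes d},e^{r'd})\to0$. Hence $e_n\to0$, by Theorem 3.

For the converse we change measure, as in [22]. Suppose that $1-e_n\ge c>0$ along a subsequence, and let $P$ be the normalization of $u\,dx\,d\Pi$. By (3) and Lemma 1,

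$$H(\bar P)\to0,\qquad\mathrm{KL}(\bar P_x,f_1)\to0,\qquad\mathrm{KL}(\bar P,\mu)\le r+o(1).$$

The densities $d\bar P/d\mu$ are therefore uniformly integrable. A further subsequence converges weakly in $\mathcal L_1(\mu)$ to the density of a law $P'$, and $\mathrm{KL}(P',\mu)\le r$ by lower semicontinuity. Pinsker's inequality, followed by testing against bounded functions, gives $P'=P'_\vartheta\otimes\kappa$ and $P'_x=f_1$. Thus $r\ge r^*$.

### 3.1 Kullback-Leibler Divergence

Let $X\sim f$ be independent of $Z_n$ and of the data. For a $\mu$-density $p$, we also write $p(x,\theta)=\prod_jp(x_j,\theta_j)$.

**Lemma 2.** *Let $P=p\mu$ satisfy $P_x=f_1$ and $\mathrm{KL}(P,\mu)<r$. If $P^{\otimes d}(\mathbb T_d)\to1$, then $n^{-1}\sum_i(p\mathbf 1_{\mathbb T_d})(X,\theta_i)\ge\frac12$ WHP.*

*Proof.* By the law of large numbers, we may shrink $\mathbb T_d$ so that $p\le e^{r'd}$ on it, for some $r'<r$. Given $X$, the average has mean $P^{\otimes d}(\mathbb T_d\mid X)$, which tends to $1$ in probability. Its conditional variance is at most $e^{r'd}/n\to0$. □

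Let $g^*$ minimize $\mathrm{KL}(f,g)$ over $\mathcal M(Z_n)$. Differentiating along the segment from $g^*$ to $g$, with Fatou's lemma, gives

$$\int fg/g^*\le1\quad\text{for all }g\in\mathcal M(Z_n).\tag{4}$$

Jensen's inequality gives $\log(f/g)\le\sum_i\alpha_i\log(f/k_{\theta_i})$. Hence the $\mathcal L_2(f)$ norm of $d^{-1}\log_+(f/g)$ is at most a constant plus $\max_id^{-1}\sum_j\beta(\theta_{ij})$. By (A2), a Chernoff bound and a union bound over $i$,

$$\mathbb E\sup_{g\in\mathcal M(Z_n)}\int f\,\big[d^{-1}\log_+(f/g)\big]^2=O(1).\tag{5}$$

**Lemma 3.** *The variable $U=d^{-1}\log(f/g^*)(X)$ converges to $A(r)$ in mean.*

*Proof.* The function $A$ is convex, and it is finite by (A2). It is therefore continuous on $(0,\infty)$.

Given $X$ and $Z_n$, draw an index $J$ with probabilities $\alpha_i^*k_{\theta_i}(X)/g^*(X)$, where $\alpha^*$ are the weights of $g^*$. The law $P$ of $(X,\theta_J)$ satisfies $P_x=f$ and $P\le n\mu^{\otimes d}$. Given $Z_n$, the divergence of the law of $(X,J)$ from $\alpha_i^*k_{\theta_i}(x)$ equals $\mathrm{KL}(f,g^*)$. Put $G=\mathbb E\sum_i\alpha_i^*\delta_{\theta_i}$. The data processing inequality and Lemma 1 yield

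$$\mathbb EU\ge d^{-1}\mathrm{KL}(P,G\otimes k)\ge H(\bar P)\ge A(d^{-1}\log n).\tag{6}$$

Conversely, fix $\epsilon>0$. Choose $P=p\mu$ with $P_x=f_1$, $\mathrm{KL}(P,\mu)<r$ and $H(P)<A(r)+\epsilon$. Let $a=dP_\vartheta^{\otimes d}/d\Pi$. By the law of large numbers, Lemma 2 applies to

$$\mathbb T_d=\{p(x,\theta)f(x)\le e^{(A(r)+\epsilon)d}a(\theta)k_\theta(x)\}.$$

Markov's inequality gives $\sum_ia(\theta_i)\le ne^{\epsilon d}/2$ WHP. The mixture $g$ with weights proportional to $a(\theta_i)$ therefore satisfies $g(X)\ge e^{-(A(r)+2\epsilon)d}f(X)$ WHP. By (4), $g^*(X)\ge e^{-\epsilon d}g(X)$ WHP.

Thus $(U-A(r))_+\to0$ in probability, and in mean by (5). Together with (6), this proves the lemma. □

Since $d^{-1}\mathrm{KL}(f,g^*)=\mathbb E[U\mid Z_n]$, the proof of Theorem 1(a) is complete.

## 4 Density Estimation

Write $Fh=\int hf$ and $F_Nh=N^{-1}\sum_lh(X_l)$, with $N\ge3$. Let $\mathcal K=\{k_\theta\}$ be a family of positive functions, which need not integrate to one. Assume that $\mathcal K$ is finite, or continuous in a Euclidean parameter, and that its envelope $M=\sup_\theta k_\theta$ is finite.

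Let $V\ge1$ bound the pseudo-dimension of $\mathcal K$, that is, the Vapnik-Chervonenkis dimension of its subgraphs. Put $\Lambda=V\log N$. We can take $V=\log_2n$ for $n\ge2$ functions, and $V=d+2$ for the translates of $\varphi_t$. The pseudo-dimension does not increase under a map $h(x)\mapsto\Phi(x,h(x))$ with $\Phi$ nondecreasing in its second argument. In this section, $C$ denotes a universal constant.

An MLE $\hat f=\int k_\theta\,d\hat\alpha$ over $\mathcal M(\mathcal K)$ satisfies $F_N(k_\theta/\hat f)\le1$ for all $\theta$, with equality $\hat\alpha$-almost everywhere (cf. [17]). It follows that

$$N\hat f(X_l)\ge M(X_l)\quad\text{for all }l\in[N].\tag{7}$$

It also follows that the posterior allocation

$$Q(dx,d\theta)=F_N(dx)\,\frac{k_\theta(x)}{\hat f(x)}\,\hat\alpha(d\theta)$$

has marginals $F_N$ and $\hat\alpha$.

To cover approximate maximizers, call $\hat f\in\mathcal M(\mathcal K')$ an *$\eta$-fit* over a subfamily $\mathcal K'$ if

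$$F_N\big[\hat f/(\hat f+g)\big]\ge\tfrac12-\eta\quad\text{for all }g\in\mathcal M(\mathcal K').$$

By Jensen's inequality, an MLE is a $0$-fit. This is the basic inequality for convex models of [23].

Finally, fix a non-random reference function $q$, positive $F$-almost everywhere, such that

$$F(k_\theta/q)\le1\quad\text{for all }\theta.$$

We can take $q=f$ when the components have integral at most one. Given $Z_n$, we can take $q=g^*$, by (4). The next theorem shows that overfitting is decided by the typical value of the single ratio

$$R(x)=\frac{M(x)}{Nq(x)}.$$

**Theorem 4.** *Let $\delta>0$.*

*(a) If $\hat f$ is an $\eta$-fit over a subfamily $\mathcal K'\subset\mathcal K$, which may depend on the data, then*

$$\mathbb E\,F\frac{(\hat f-q)^2}{q(\hat f+q)}\le4\eta+4\,\mathbb E\inf_{g\in\mathcal M(\mathcal K')}F(1-g/q)_++C\,F\{R>\delta\}+C\sqrt{\delta\Lambda}.$$

*(b) If $\hat f$ is an MLE over $\mathcal M(\mathcal K)$, then*

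$$\mathbb E\,Q\{k_\theta(x)\le\delta M(x)\}\le F\{R<1/\delta\}+C\delta\Lambda.$$

*(c) If, in addition, $q\in\mathcal M(\mathcal K)$, then*

$$\mathbb E\big|F_N\log(\hat f/q)-F_N\log_+R\big|\le\log(C\Lambda).$$

When $R\ll1/\Lambda$ and the model approximates $q$, the MLE recovers $q$. When $R\gg\Lambda$, it assigns nearly every observation to components that nearly maximize the likelihood of that observation alone.

For $q=f$ and components of integral at most one, Part (a) and the Cauchy-Schwarz inequality give

$$\mathbb E\Big[\int(f-\hat f)_+\Big]^2\le C\Big(\eta+\mathbb E\inf_{g\in\mathcal M(\mathcal K')}\int(f-g)_++F\{R>\delta\}+\sqrt{\delta\Lambda}\Big).\tag{8}$$

The proof of the theorem uses a standard maximal inequality. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent random signs.

**Lemma 4.** *If a class of functions $h$ has pseudo-dimension at most $V$, with $0\le h\le T$ and $Fh\le1$, then*

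$$\mathbb E\sup_h\Big|\frac1N\sum_l\varepsilon_lh(X_l)\Big|\le C\Big(\sqrt{T\Lambda/N}+T\Lambda/N\Big).$$

*Proof.* Suppose that $\sup_hFh^2\le\sigma^2\le T^2$, and put $\ell=\log(CT/\sigma)$. By [10, Prop. 2.1] and [24, Thm. 2.6.7], the left-hand side is at most $C(\sigma\sqrt{V\ell/N}+TV\ell/N)$. Take $\sigma^2=\min\{T^2,\max(T,T^2/N)\}$. □

*Proof of Theorem 4.* (a) Let $\psi:[0,\infty)\to[0,1]$ be $1$-Lipschitz with $\psi(0)=0$, and let $B=\{R\le\delta\}$. We symmetrize, apply the contraction principle [15, Thm. 4.12], and pass from mixtures to components, as in [19]. This gives

$$\mathbb E\sup_{g\in\mathcal M(\mathcal K)}|(F_N-F)\psi(g/q)|\le2F(B^c)+4\,\mathbb E\sup_\theta\Big|\frac1N\sum_l\varepsilon_l\frac{\mathbf 1_Bk_\theta}{q}(X_l)\Big|.$$

Apply Lemma 4 with $T=\delta N$. As the left-hand side is at most $1$, it is bounded by $2F(B^c)+C\sqrt{\delta\Lambda}$. We use this bound for $\psi_1(u)=u/(1+u)$ and $\psi_2(u)=\min(u,1)$.

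For $u,v>0$, we have $u/(u+v)\le\psi_1(u)+1-\psi_2(v)$. Hence, for all $g\in\mathcal M(\mathcal K')$,

$$\tfrac12-\eta\le F_N\psi_1(\hat f/q)+F_N(1-g/q)_+.$$

Replace $F_N$ by $F$, at the cost of the two suprema just bounded. The claim then follows from $F(\hat f/q)\le1$ and the identity

$$\psi_1(u)=\frac12+\frac{u-1}4-\frac{(u-1)^2}{4(1+u)}.$$

(b) Let $\Gamma=\sup_\theta F_N\min(k_\theta/q,N)$. Symmetrization and Lemma 4 give $\mathbb E\Gamma\le C\Lambda$. At an observation with $R\ge1/\delta$ and $k_\theta\le\delta M$, inequality (7) gives

$$k_\theta/\hat f\le Nk_\theta/M\le\delta\min(k_\theta/q,N).$$

Therefore $Q\{k_\theta\le\delta M\}\le F_N\{R<1/\delta\}+\delta\Gamma$.

(c) Let $q'=\max(q,M/N)=q\max(1,R)$ and $D=F_N\log(\hat f/q')$. Optimality and (7) give $F_N(q'/\hat f)\le2$, so $D\ge-\log2$. Since $k_\theta/q'\le\min(k_\theta/q,N)$, we also have $F_N(\hat f/q')\le\Gamma$, so $\mathbb ED\le\log(C\Lambda)$. These two bounds control $\mathbb E|D|$. □

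### 4.1 Expectation-Maximization Algorithm

For components $k_1,\dots,k_n$, the EM iteration is

$$\alpha_i^{(m+1)}=\alpha_i^{(m)}F_N(k_i/g^{(m)}),\qquad g^{(m)}=\sum_i\alpha_i^{(m)}k_i.$$

**Proposition 1.** *(a) A mixture $\hat f$ whose average log-likelihood is within $\eta^2$ of the supremum over $\mathcal M(\mathcal K')$ is an $\eta$-fit. (b) Started from equal weights, $g^{(m)}$ is a $\sqrt{(\log n)/m}$-fit.*

*Proof.* (a) We may assume that $\eta\le1/2$. Let $z=g/\hat f$ and $y=2(z-1)/(z+1)$, so that $|y|\le2$ and $y\le z-1$. For $0<u\le1/4$,

$$\eta^2\ge F_N\log(1-u+uz)\ge F_N\log(1+uy)\ge uF_Ny-4u^2.$$

Optimizing over $u$ gives $F_Ny\le4\eta$. It remains to note that $\hat f/(\hat f+g)=\frac12-y/4$.

(b) We follow [5]. Let $\hat f$ be the MLE, with weights $\hat\alpha$. If $\hat\alpha_i>0$, then $F_N(k_i/\hat f)=1$, and Jensen's inequality gives

$$\log F_N(k_i/g^{(m)})\ge F_N\big[(k_i/\hat f)\log(\hat f/g^{(m)})\big].$$

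Averaging with the weights $\hat\alpha_i$ yields

$$\mathrm{KL}(\hat\alpha,\alpha^{(m)})-\mathrm{KL}(\hat\alpha,\alpha^{(m+1)})\ge F_N\log(\hat f/g^{(m)}).$$

The right-hand sides are nonincreasing in $m$, and they sum to at most $\log n$. Now apply Part (a). □

### 4.2 Consistency of the Maximum Likelihood Estimator

We return to the product model, with $M=\max_ik_{\theta_i}$. The limit in Part (a) of the next lemma is a form of the generalized asymptotic equipartition property [8]. We include a proof under our assumptions.

**Lemma 5.** *There is a unique $\lambda>0$ with $\mathrm{KL}(P_\lambda,\mu)=r$. Further:*

*(a) $d^{-1}\log(M/f)(X)\to L(r)$ in mean.*

*(b) Let $u(\vartheta)\in[0,1]$ be measurable, let $\bar u(\theta)=d^{-1}\sum_ju(\theta_j)$, and let $\epsilon>0$. There is $c>0$ such that, WHP, every $i$ with $|\bar u(\theta_i)-\int u\,dP_\lambda|>\epsilon$ satisfies $k_{\theta_i}(X)\le e^{-cd}M(X)$.*

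*Proof.* Fix $x$. Let $m_x(\lambda)$ be the mean of $\log\kappa(x;\vartheta)$ under $p_\lambda(x,\cdot)\Pi_1$, and let $r_x(\lambda)$ be the divergence of this law from $\Pi_1$. Then $m_x'$ is a positive variance and $r_x'=\lambda m_x'$. Moreover,

$$m_x(0)\le m_x(\lambda)\le\log\bar\kappa,\qquad0\le r_x(\lambda)\le\lambda\{\log\bar\kappa-m_x(0)\},$$

and $m_x(0)$ is $f_1$-integrable by (A2). By (A3), the tilted law concentrates on sets of vanishing $\Pi_1$-measure as $\lambda\to\infty$, so $r_x(\lambda)\to\infty$. Hence $\mathrm{KL}(P_\lambda,\mu)$ increases strictly and continuously from $0$ to $\infty$, and $L$ is continuous.

The law of large numbers, applied to $\log f_1$ and $\log z_\lambda$, gives

$$d^{-1}\log p_\lambda(X,\theta)-r=\lambda\big\{d^{-1}\log(k_\theta/f)(X)-L(r)\big\}+o_{\mathbb P}(1),\tag{9}$$

where the remainder does not depend on $\theta$. Since $\mathbb E\sum_ip_\lambda(X,\theta_i)=n$, Markov's inequality and (9) give $d^{-1}\log(M/f)(X)\le L(r)+o_{\mathbb P}(1)$.

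For the reverse inequality, take $r'<r$ and the corresponding $\lambda'$. Apply Lemma 2 to $P_{\lambda'}$ and $\mathbb T_d=\{\log(k_\theta/f)\ge(L(r')-\epsilon)d\}$, and then let $r'\uparrow r$ and $\epsilon\downarrow0$. The convergence holds in mean because $k_{\theta_1}\le M\le\bar\kappa^d$, so the variables are bounded in mean square.

For Part (b), note that WHP the conditional mean of $\bar u$ given $X$, under $P_\lambda^{\otimes d}$, is within $\epsilon/2$ of $\int u\,dP_\lambda$. Hoeffding's inequality then gives

$$\int p_\lambda(X,\theta)\,\mathbf 1\Big\{\Big|\bar u(\theta)-\int u\,dP_\lambda\Big|>\epsilon\Big\}\,d\Pi(\theta)\le2e^{-\epsilon^2d/2}.$$

By Markov's inequality, WHP all of the indices in question have $p_\lambda(X,\theta_i)\le ne^{-\epsilon^2d/4}$. Combine this with (9) and Part (a). □

*Proof of Theorem 1(b)–(d).* Apply Theorem 4 conditionally on $Z_n$, with $q=g^*$ and $\Lambda=O(d^2)$. Lemmas 3 and 5 give

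$$d^{-1}\log R(X)\to s^*(r)-s\quad\text{in mean}.\tag{10}$$

Part (b) follows from (10), Lemma 3 and Theorem 4(c).

Let $s>s^*(r)$, and take $\delta=e^{-cd}$ with $c>0$ small. Theorem 4(a) and (10) show that $\hat f(X)/g^*(X)\to1$ in probability. Lemma 3 and (5) then give $\limsup d^{-1}\mathbb E\,\mathrm{KL}(f,\hat f)\le A(r)$. Since $\mathrm{KL}(f,\hat f)\ge\mathrm{KL}(f,g^*)$, the first claim of Part (c) follows. For the second, use (8), whose reference is $q=f$. Its right-hand side vanishes because $e_n\to0$ and $s>L(r)$.

Now let $s<s^*(r)$, and take $\delta=e^{-cd}$ with $c$ small. Theorem 4(b) and (10) give $\mathbb E\,Q\{k_\theta\le\delta M\}\to0$. The marginals of $Q$ are $F_N$ and $\hat\alpha$, so Lemma 5(b) implies

$$\mathbb E\,\hat\alpha\Big\{\Big|\bar u-\int u\,dP_\lambda\Big|>\epsilon\Big\}\to0.$$

Take $u(\vartheta)=\int_B\kappa(x;\vartheta)\,dx$. Under $k_\theta$, the fraction of coordinates in $B$ has mean $\bar u(\theta)$ and variance at most $1/d$. This gives the limit in Part (d). If $\int_Bf^{(r)}\ne\int_Bf_1$, then this fraction distinguishes $\hat f$ from $f$ with vanishing error. □

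### 4.3 Clipped Likelihood

Theorem 4 attributes overfitting to the peaks of the components, which may carry almost no mass. This suggests removing the peaks. For a family $\mathcal K$ of PDFs and $\epsilon\in(0,1)$, call a function $b\ge0$ *admissible* if $\sup_\theta\int(k_\theta-b)_+\le\epsilon$. Define

$$S(\epsilon)=\inf\Big\{\int b:\ b\text{ is admissible}\Big\}.$$

In information theory, $\log S(\epsilon)$ is known as a smooth max-information. It determines the minimax sample size for $\mathcal M(\mathcal K)$, up to the factor $\Lambda$ and polynomial changes in the accuracy.

**Theorem 5.** *(a) If $N\le\epsilon^2S(\epsilon)/32$, then every PDF-valued estimator has $\sup_{f\in\mathcal M(\mathcal K)}\mathbb E\,\mathrm{TV}(f,\hat f)\ge\epsilon/8$.*

*(b) Let $b>0$ be admissible, with $\int b\le2S(\epsilon)<\infty$. Let $\hat\alpha$ be the mixing law of an $\eta$-fit over the clipped components $\min(k_\theta,b)$, and put $\hat f=\int k_\theta\,d\hat\alpha$. For every PDF $f$,*

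$$\mathbb E\,\mathrm{TV}(f,\hat f)^2\le C\Big\{\inf_{g\in\mathcal M(\mathcal K)}\mathrm{TV}(f,g)+\epsilon+\eta+\big(S(\epsilon)\Lambda/N\big)^{1/3}\Big\}.$$

*Proof.* (b) The clipped fit lies below $\hat f$, and clipping removes mass at most $\epsilon$ from any mixture. For the clipped family, Markov's inequality gives $F\{R>\delta\}\le2S(\epsilon)/(\delta N)$. Apply (8) with $\delta=(S(\epsilon)/N)^{2/3}\Lambda^{-1/3}$.

(a) We use a greedy construction in the manner of [9]. Let $J=\lceil16N/\epsilon\rceil$. Suppose that $k_1,\dots,k_{j-1}\in\mathcal K$ have been chosen, where $j\le J$. The function $b_j=(2/\epsilon)\sum_{i<j}k_i$ has integral less than $S(\epsilon)$, so it is not admissible. Hence some $k_j\in\mathcal K$ gives mass more than $\epsilon$ to $D_j=\{k_j>b_j\}$.

The sets $B_j=D_j\setminus\bigcup_{i>j}D_i$ are disjoint, and

$$\sum_j\int_{D_j\setminus B_j}k_j\le\sum_i\int_{B_i}\sum_{j<i}k_j\le J\epsilon/2.$$

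Thus $J^{-1}\sum_j\int_{B_j}k_j\ge\epsilon/2$.

Draw $j_1,\dots,j_{2N}$ independently and uniformly from $[J]$, and let $f=(2N)^{-1}\sum_lk_{j_l}$. Generate each observation by first choosing a label $l\in[2N]$. Given the labels, the indices $j_l$ of the unused labels are independent of the data, and there are at least $N$ of them. Let $E$ be the union of the corresponding sets $B_{j_l}$. Then $\mathbb E\int_Ef\ge\epsilon/4$, whereas $\mathbb E\int_E\hat f\le2N/J\le\epsilon/8$. □

## 5 Estimation of Normal Mixtures

We now prove Theorem 2 and Corollary 1. Throughout, $q=f$ and $\Lambda=O(d^2)$. The vectors $\xi$ and $\xi'$ are independent and standard normal.

### 5.1 The Nonparametric Maximum Likelihood Estimator

For the translates of $\varphi$, we have $M=(2\pi)^{-d/2}$, and so

$$\log R=\iota+d/2-\log N.$$

If $s>I+\frac12$, then consistency follows from (8), with $\delta=e^{-\epsilon d}$ and $\epsilon$ small.

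Suppose now that the rate is $I$ and that $s<I+\frac12$. For small $\epsilon\in(0,1)$, Theorem 4(b) gives

$$\mathbb E\,Q\{\|x-\theta\|^2\ge2\epsilon d\}\to0.\tag{11}$$

The fitted atoms therefore sit near the noisy observations. We show that a second addition of noise moves their mass out of the typical set

$$\mathbb T=\{x:|\iota(x)-Id|\le\epsilon d\}.$$

We have $F(\mathbb T)\to1$. The volume of $\mathbb T$ is at most $v=(2\pi e)^{d/2}e^{(I+\epsilon)d}$, and $f\le e^{2\epsilon d}/v$ on $\mathbb T$. Put $m(x)=\mathbb P(x+\xi\in\mathbb T)$.

Let $U$ be uniform on the centered ball of volume $v$. This ball has radius $\varrho\sqrt d$, where $\varrho\to e^{I+\epsilon}$. The Riesz rearrangement inequality [16, Thm. 3.7] states that $\int_{\mathbb T}\int_{\mathbb T}\varphi(x-y)\,dx\,dy$ does not decrease when $\mathbb T$ is replaced by a centered ball of the same volume. Hence

$$\frac1v\int_{\mathbb T}m\le\mathbb P(\|U+\xi\|^2\le\varrho^2d).$$

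The last event forces $\|U\|^2\le(\varrho^2-\frac12)d$, or $\|\xi\|^2\le3d/4$, or $U^\top\xi\le-d/8$. For large $d$, its probability is therefore at most $e^{-cd}$, where $c>0$ depends only on $I$. It follows that

$$F(m\mathbf 1_{\mathbb T})\le e^{-(c-2\epsilon)d}.$$

The Cauchy-Schwarz inequality gives $m(\theta)\le e^{\|\theta-x\|^2/2}\sqrt{m(x)}$. Using (11), we obtain

$$\mathbb E\int_{\mathbb T}\hat f=\mathbb E\int m(\theta)\,dQ\le o(1)+e^{\epsilon d}\sqrt{F(m\mathbf 1_{\mathbb T})}.$$

The right-hand side vanishes if $\epsilon<c/4$. This proves Part (a).

### 5.2 The Bootstrap Mixture Model

Condition on the indices of the selected observations. The expected number of repeated draws is at most $n^2/N=o(n)$, so WHP at least $n/2$ of the indices are distinct. The distinct centers are IID from $\Pi=f$.

We first bound the approximation error. The target is a mixture of the $\varphi_t(\cdot-y)$, with mixing PDF $h=G\star\varphi_{1-t}$. Let

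$$\theta\sim G,\qquad Y=\theta+\sqrt{1-t}\,\xi,\qquad X=Y+\sqrt t\,\xi'.$$

Integrating over $\theta$ shows that

$$\mathbb E\Big[\frac{h(Y)}{f(Y)}\cdot\frac{\varphi(Y-\theta)}{\varphi_{1-t}(Y-\theta)}\Big]=1.\tag{12}$$

By Markov's inequality, for every $\epsilon>0$ and WHP,

$$\log\frac{h(Y)\varphi_t(X-Y)}{f(Y)f(X)}\le\log\frac{\varphi_{1-t}(Y-\theta)}{\varphi(Y-\theta)}+\log\frac{\varphi_t(X-Y)}{f(X)}+\epsilon d.$$

The first term on the right is $-\frac d2\{\log(1-t)+t\}+o_{\mathbb P}(d)$. The second is $\iota(X)-\frac d2\log t+o_{\mathbb P}(d)$. Their sum is at most $(I+c(t))d+o_{\mathbb P}(d)$. Since $r=s>I+c(t)$, Theorem 3(a) shows that the expected approximation error vanishes.

Next, condition on the centers as well. The remaining $N'\ge N-n$ observations are IID from $f$. Since $\hat f/(\hat f+g)$ lies in $[0,1]$, the MLE is an $(n/N)$-fit for these observations. We have $\int M\le n$, so $F\{R>\delta\}\le n/(\delta N')$. Inequality (8) with $\delta=\sqrt{n/N}$ proves consistency.

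If $G$ is a point mass, we may place it at the origin. The distinct centers then form a subset of $n$ IID standard normal vectors. By Theorem 1(a) and (2), the error tends to $1$ when $s<c(t)$, whatever the weights. This proves Part (b).

### 5.3 The Clipped Mixture Model

Write $X_l=\theta_l+\xi_l$, where the $\theta_l$ are IID from $G$, and let $f_N=N^{-1}\sum_l\varphi(\cdot-\theta_l)$. Since $s>I$, Theorem 3(a) with $\Pi=G$ and $a=1$ gives $\mathbb E\,\mathrm{TV}(f,f_N)\to0$.

Given all of the pairs $(\theta_l,X_l)$, the centers are IID with PDF $h_0=N^{-1}\sum_l\varphi(\cdot-X_l)$. The PDF $f_N$ is a mixture of the $\varphi_t(\cdot-y)$, with mixing PDF $h=N^{-1}\sum_l\varphi_{1-t}(\cdot-\theta_l)$. Let $J$ be uniform on $[N]$, and put

$$Y=\theta_J+\sqrt{1-t}\,\xi,\qquad X=Y+\sqrt t\,\xi'.$$

As in (12), the ratio $h(Y)\varphi(Y-X_J)/\{h_0(Y)\varphi_{1-t}(Y-\theta_J)\}$ has mean one. Also $f_N(X)\ge\varphi(X-\theta_J)/N$. Thus, for every $\epsilon>0$ and WHP,

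$$\log\frac{h(Y)\varphi_t(X-Y)}{h_0(Y)f_N(X)}\le\log\frac{\varphi_{1-t}(Y-\theta_J)}{\varphi(Y-X_J)}+\log\frac{N\varphi_t(X-Y)}{\varphi(X-\theta_J)}+\epsilon d.$$

Since $\|Y-X_J\|^2/d\to2-t$ in probability, the right-hand side equals $(s+c(t)+\frac12+\epsilon)d+o_{\mathbb P}(d)$. Apply Theorem 3(a) conditionally and take expectations. The assumption on $r$ shows that the random components approximate $f_N$, and hence $f$, with vanishing expected error.

Clipping removes mass at most $\mathbb P(\|\xi\|^2<d-2d^{2/3})=o(1)$ from each component. For the family of all clipped translates,

$$\log R\le\iota+\tfrac d2\log(1/t)+d^{2/3}-\log N.$$

By Proposition 1, $d^2$ EM steps produce an $o(1)$-fit over the sampled subfamily. Apply (8) with $\delta=e^{-\epsilon d}$ and $\epsilon$ small. The returned PDF lies above the clipped fit, so Part (c) follows.

### 5.4 The Lower Bound

Choose $I'\in(s,I)$ and $\sigma<\tau$ with $I_\sigma>I'$. Let $G_0$ be $\mathcal N(0,\sigma^2\mathbf I_d)$ conditioned on $\mathbb B_\tau$, and let $f_0=G_0\star\varphi$. The conditioning event holds WHP, so $f_0\le2\varphi_{1+\sigma^2}$ for large $d$.

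Let $G$ be uniform on $K=\lceil e^{I'd}\rceil$ IID draws from $G_0$, and let $X=\theta+\xi$ be a new observation from $f=G\star\varphi$. With probability at least $1-N/K\to1$, the label of its atom was not used by the sample. On this event, $X$ has PDF $f_0$ and is independent of $\hat f$. Markov's inequality gives $\hat f(X)\le e^{\epsilon d}f_0(X)$ WHP. On the other hand, WHP,

$$f(X)\ge\varphi(\xi)/K\ge e^{(I_\sigma-I'-\epsilon)d}f_0(X).$$

For small $\epsilon$, it follows that

$$1-\mathbb E\,\mathrm{TV}(f,\hat f)=\mathbb E\min\{1,\hat f(X)/f(X)\}\to0,$$

where the expectation includes the draw of $G$. This proves Part (d), and completes the proof of Theorem 2. □

*Proof of Corollary 1.* Every sequence of laws on $\mathbb B_\tau$ has rate at most $I_\tau$, so the positive statements of Theorem 2 hold uniformly. In Part (c), take $t$ close to $1$. The law $G_0$ above has rate $I_\sigma$, because $e^{-\epsilon d}\le(f_0/\varphi_{1+\sigma^2})(X)\le2$ WHP when $X\sim f_0$. Taking $\sigma$ close to $\tau$ in Part (a) gives the failure of the NPMLE. Part (d), with $I=I_\tau$, gives the general lower bound. □

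## 6 Conclusions

Two quantities govern a randomized MM in high dimensions. The number of components is set by the information density of the best mixing distribution, measured against the sampling law. The number of observations is set by the typical height of the envelope of the components, relative to the best fit. For product models that satisfy (A1)–(A3), these give the explicit thresholds $r^*$ and $s^*(r)$.

For normal location mixtures with an information rate, randomization has a statistical benefit as well as a computational one. Full optimization lets the likelihood use the peak of the normal PDF, which exceeds its typical value by the factor $e^{d/2}$, and the NPMLE pays this factor in sample size. The data-sampled centers of [18], with a suitable common scale, reduce it to at most $e^{0.413d}$. Clipping reduces it to $e^{\epsilon d}$, for any fixed $\epsilon>0$.

We have not treated the critical values of $r$ and $s$, or sought sharp rates of convergence above the thresholds. Below the curve $s=s^*(r)$, the exact limit of the KL risk remains open, as does consistency in the exceptional case $f^{(r)}=f_1$.
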